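# The Limits of Optimal Simplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a latent-variable model to data. Her prior over the latent variables is unrestricted, but her updating must respect a directed acyclic graph. In the setting of Samuelson and Steiner (2024), she can treat the latent variables outside the Markov boundary of the observation as deterministic. We ask how many latent states remain. For every graph we give an explicit integer $e$ such that, with $m$ observable values and enough latent labels, the simplest optimal model has on the order of $m^e$ states in the worst case. An agent with unconstrained updating needs at most $m$. Among graphs whose Markov boundary has $k\ge1$ variables, the largest exponent is $\binom{k}{\lfloor k/2\rfloor}$. For a graph that attains it, the lower bound survives any fixed tolerance for misfit. When labels may be scarce, the exponent need not be an integer: we exhibit a graph for which it is $9/2$.

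## 1 Introduction

We ask how simple a model an agent can settle for when her updating must follow a causal graph. The agent is the data-fitter of Samuelson and Steiner (2024), henceforth SS. She explains an observable variable $x$ by latent variables $z$, choosing her model and her updates together.

SS prove a simplicity result for this agent. If her prior over $z$ is unrestricted and deterministic simplifications are available to her, then she loses nothing by making the latent variables outside the Markov boundary of $x$ a function of those inside it. This limits which variables need to be random. It does not say how many latent states, meaning values of the vector $z$, she must entertain.

For example, a loan officer reads files of $m$ kinds and forms beliefs about several traits of each borrower. If she can update freely, then at most $m$ borrower types give her the best fit, however many traits she considers. Now let her assess each of $k$ traits separately. This looks like a simpler way to reason, but it prevents her from coordinating her assessments. If a file leaves several scores open for each trait, then it leaves every combination of those scores open. Her best model may then need $(m-1)^k$ types.

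We find the order of this growth for every directed acyclic graph (DAG). The graph determines an integer $e$, which counts the sources of randomness that the agent cannot merge. Under the assumptions of SS, and provided that latent labels are not scarce, some optimal model has at most $m^e$ states. For every DAG we construct problems satisfying the same assumptions in which all optimal models have at least a constant multiple of $m^e$ states. The constant depends only on the graph.

A small Markov boundary gives little protection. With $k$ boundary variables, the exponent can reach $\binom{k}{\lfloor k/2\rfloor}$, and it cannot exceed this number. With ten boundary variables, an agent may need $(m-2)^{252}$ states after the deterministic collapse has taken place.

Section 2 sets out the problem. Section 3 defines the exponent and gives the matching bounds. Section 4 relates the exponent to the Markov boundary and shows that, when $x$ has no children, the lower bound also holds for approximate solutions. Section 5 shows that scarce labels can produce a fractional exponent. Section 6 discusses earlier work, and Section 7 records what remains open.

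## 2 The Model-Fitting Problem

### 2.1 Models and Constraints

The observable variable $x$ takes values in a finite set $X$ and has true distribution $q_0$. The latent state $z=(z_v)_{v\in L}$ takes values in a finite set $Z=\prod_{v\in L}Z_v$. The agent chooses a generative model $p$ and a recognition model $q$ to solve

$$\min_{p\in\mathcal P,\;q\in\mathcal Q}\ \mathrm{KL}\big(q(x,z)\,\|\,p(x,z)\big)\qquad\text{s.t.}\quad q(x)=q_0(x).$$

We maintain the assumptions of Proposition 4 in SS. The set $\mathcal P$ has *unconstrained margin*: the prior $p(z)$ is arbitrary, and the likelihood $(p(x\mid z))_z$ is chosen from a compact set $\tilde{\mathcal P}\subseteq\Delta(X)^Z$.

The set $\mathcal Q$ is determined by a DAG $G$ on $\{x\}\cup L$. A model is *consistent* with $G$ if it is a product of kernels, one for each node given its parents. The *Markov boundary* $B\subseteq L$ consists of the parents of $x$, its children, and the other parents of its children. Consistent models satisfy $q(x\mid z)=q(x\mid z_B)$. A *simplification* of a model keeps its $(x,z_B)$-margin and makes the other latent variables a function of $z_B$. The compact set $\mathcal Q$ comprises the consistent models and their simplifications.

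We assume that the minimum is finite, and call this a *problem on $G$*. We use two results of SS. First, solutions satisfy $p(z)=q(z)$, so the agent minimizes the *misfit*

$$\sum_z q(z)\,\mathrm{KL}\big(q(x\mid z)\,\|\,p(x\mid z)\big)$$

(their Proposition 5 and Lemma 1). Second, some solution has $z_{L\setminus B}=d(z_B)$ for a function $d$ (their Proposition 4).

### 2.2 States and Labels

The *number of states* of a model is the number of values $z$ with $q(z)>0$.

Multiplying $q(x,z)$ by a weight $w(z)\ge0$ preserves the posteriors $q(x\mid z)$, so the misfit is linear in $w$. If updating is unconstrained, the weights need only satisfy the $|X|$ equations $q(x)=q_0(x)$. A minimizing vertex of this polytope has at most $|X|$ positive coordinates. Our benchmark is therefore $|X|$ states.

When SS count latent values in their Section 5, they take the latent space to be sufficiently large. We use a version of this assumption for several latent variables.

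**Definition 1.** The set $\mathcal P$ is *$t$-rich* if, for every $p\in\tilde{\mathcal P}$ and all maps $\phi_v:\{1,\dots,t\}\to Z_v$, there are $p'\in\tilde{\mathcal P}$ and injections $\iota_v:\{1,\dots,t\}\to Z_v$ such that

$$p'\big(x\mid(\iota_v(i_v))_{v\in L}\big)=p\big(x\mid(\phi_v(i_v))_{v\in L}\big)\quad\text{for all }x\text{ and }(i_v)_{v\in L}.$$

In words, each variable has $t$ labels to which the agent can attach any of its meanings, with repetition allowed. If each $|Z_v|\ge t$, this holds for the posterior-separable sets of SS. It then also holds for likelihoods $f(x\mid(\theta_v(z_v))_v)$ with freely chosen parameters $\theta_v(z_v)$, as in their Example 3. Finally, it holds for a single likelihood if $Z_v=M_v\times\{1,\dots,t\}$ and the likelihood ignores the second coordinates.

## 3 Optimal Complexity

We begin with the loan officer.

**Example 1 (separate assessments).** The only arrows run from $x$ to each of $z_1,\dots,z_k$. Each trait is scored from $1$ to $n$, and the file $x$ is uniform on $\{o,1,\dots,n\}$. Consider the model in which file $j$ yields the scores $(j,\dots,j)$, while the blank file $o$ yields independent uniform scores. Let its posteriors be the only feasible likelihood $p(x\mid z)$.

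Zero misfit is feasible, so every solution has $q(x\mid z)=p(x\mid z)$. Only the state $(j,\dots,j)$ can explain file $j$, so this state is used. Its likelihood gives positive probability to $o$, so it also occurs with the blank file. Given the blank file, each trait therefore takes every score. By conditional independence, all $n^k$ states are used. Without the updating constraint, $n+1$ would do. ▲

### 3.1 The Exponent of a Graph

Let $A\subseteq L$ be the ancestors of $x$ and $C\subseteq L$ its children. Below, "ancestor" and "child" always refer to $x$. For latent nodes, write $u\preceq v$ if $u=v$ or some directed path from $u$ to $v$ avoids $x$. Write $u\prec v$ if also $u\ne v$.

The *reach* of a latent node $u$ is $R(u)=\{v\in B:u\preceq v\}$. For each inclusion-maximal set in $\{R(u):u\in A\}$, select one ancestor with that reach. Call the selected nodes *sources*, and let $S$ be the set of them.

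We now build a set $E$ of *essential* nodes, starting from $E=S$. Write

$$K(v)=\{u\in E:u\preceq v\},\qquad D(v)=\{u\in E:u\prec v\}.$$

Take the children in a topological order. A child $c$ is *redundant* if

- (a) $D(c)=K(u)$ for an essential child $u\prec c$, or
- (b) $D(c)=S\neq\emptyset$.

Otherwise $c$ is essential and is added to $E$.

In case (a), the child knows nothing that $u$ does not know, so $u$ can randomize on its behalf. In case (b), it knows exactly the causes of $x$, so its value can be drawn before $x$.

**Definition 2.** The *exponent* of $G$ is $e=|E|=|S|+\kappa$, where $\kappa$ is the number of essential children.

The choice among ancestors with equal reach does not affect $e$, because all children lie in $B$.

**Example 2 (adding arrows).** Let $x$ point to $z_1,z_2,z_3$. With no other arrows, $e=3$. Adding $z_1\to z_3$ makes $z_3$ redundant and gives $e=2$. Adding $z_2\to z_3$ as well restores $e=3$. Adding $z_1\to z_2$ then gives $e=1$. Relaxing the updating constraint can thus move the exponent in either direction. ▲

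**Proposition 1 (number of latent states).** *Let $G$ be any DAG, with exponent $e$ and $\kappa$ essential children.*

*(i) Every problem on $G$ with $|X|\le m$ and an $m^e$-rich set $\mathcal P$ has a solution with at most $m^e$ states.*

*(ii) For all $n\ge2$ and $t\ge1$, there is a problem on $G$ with $|X|\le(2\kappa+1)n+2$ and a $t$-rich set $\mathcal P$ in which every solution has at least $(n-1)^e$ states.*

Take $n=\lfloor(m-2)/(2\kappa+1)\rfloor$ and $t=m^e$. For a fixed graph, the worst case among the problems in part (i) is then $\Theta(m^e)$.

### 3.2 Merging Randomness

For $U\subseteq A\cup C$, consider finite-valued variables $y=(y_u)_{u\in U}$ whose joint law with $x$ has the form

$$\prod_{u\in U\cap A}\pi_u(y_u)\;\cdot\;\pi_x(x\mid y_{U\cap A})\;\cdot\prod_{c\in U\cap C}\pi_c\big(y_c\mid x,(y_u)_{u\in U,\,u\prec c}\big).\tag{1}$$

When $U=E$, such a law can be implemented on $G$ by letting each node copy what it sees.

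**Lemma 1 (copying).** *Let $(x,y)$ have the form (1) with $U=E$, and let each $z_v$ be a one-to-one function of $y_{K(v)}$. Then the law of $(x,z)$ is consistent with $G$, and $z_B$ determines $y$.*

*Proof.* If $u\prec s$ and $s$ is a source, then $u$ is an ancestor with $R(u)\supseteq R(s)$, so $u$ is not another source. Hence $K(s)=\{s\}$, and the sources can be drawn independently.

For any latent $v$, the set $D(v)$ is the union of $K(w)$ over the latent parents $w$ of $v$. A latent node outside $E$ is therefore a function of its parents, and the parents of an essential child $c$ determine $(x,y_{D(c)})$. Every source reaches a parent of $x$, so the parents of $x$ determine $y_S$. Thus (1) can be generated along $G$. The parents and children of $x$ together determine $y$. □

*Proof of Proposition 1(i).* Take a solution with $z_{L\setminus B}=d(z_B)$, and abbreviate its likelihood $p(x\mid z_B,d(z_B))$ to $p(x\mid z_B)$. Let $\bar q$ be a consistent model with the same $(x,z_B)$-margin as the solution.

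A *scheme* on $U$ is a law (1) with $x$-margin $q_0$, together with maps $\zeta_v$ from $(y_u)_{u\in U,\,u\preceq v}$ to $Z_v$, one for each $v\in B$. Its *cost* is

$$\sum_y\Pr(y)\,\mathrm{KL}\big(\Pr(x\mid y)\,\|\,p(x\mid\zeta(y))\big).$$

The finite alphabets of a scheme are unrestricted. We construct a small scheme whose cost is at most the optimal misfit, and then convert it into a feasible model.

*Step 1: a scheme on $A\cup C$.* For each latent $v\notin C$, represent the kernel of $\bar q$ by writing $z_v$ as a function of its parents and an independent finite noise $\varepsilon_v$. Put $y_v=\varepsilon_v$ for ancestors and $y_c=z_c$ for children.

In the joint law of $x$, the noises and $y_C$, the factors involving $x$ depend on the other variables only through $z_B$. The posterior of $x$ given all the noises and $y_C$ is therefore $\bar q(x\mid z_B)$.

The noises of nodes outside $A\cup C$ are independent of $(x,y_A)$, so conditioning on any value of them gives a scheme. The costs of these schemes average to the optimal misfit. Choose one whose cost is no larger.

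*Step 2: merging ancestors.* For each $u\in A\setminus S$, choose a source $s$ with $R(s)\supseteq R(u)$ and append $y_u$ to $y_s$. Every kernel and map that could read $y_u$ can read $y_s$. This gives a scheme on $S\cup C$ with the same cost.

*Step 3: removing redundant children.* Remove them in topological order. When $c$ is reached, its kernel reads only $x$ and $y_{D(c)}$.

In case (a), replace $y_u$ by $(y_u,y_c)$. The product $\pi_u\pi_c$ is a kernel for this pair given $(x,y_{D(u)})$. Since $u\prec c$, anything that could read $y_c$ can read the pair.

In case (b), use Bayes' rule to write

$$\pi_x(x\mid y_S)\,\pi_c(y_c\mid x,y_S)=\pi'_c(y_c\mid y_S)\,\pi'_x(x\mid y_S,y_c).$$

Represent $\pi'_c$ by writing $y_c$ as a function of $y_S$ and a new independent noise, and append that noise to one source. Anything that could read $y_c$ reads all the sources, so it can compute $y_c$. Given the old vector $y$, the new noise is independent of $x$.

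Neither operation changes the cost or the law of $x$. We obtain a scheme on $E$.

*Step 4: reducing supports.* For a source $s$, multiply $\pi_s$ by weights $w(y_s)\ge0$ on its support, subject to $\Pr(x)=q_0(x)$ for all $x$. These equations imply that $w\pi_s$ sums to one.

For an essential child $c$ and a fixed value $h$ of $y_{D(c)}$, multiply $\pi_c(y_c\mid x,h)$ by weights $w(y_c)\ge0$, subject to

$$\sum_{y_c}w(y_c)\,\pi_c(y_c\mid x,h)=1\quad\text{for all }x.$$

Here we omit values of $y_c$ whose kernel probability at $h$ is zero for every $x$.

In both cases we obtain a scheme with unchanged posteriors, so the cost is linear in $w$. The weights range over a polytope that contains $w\equiv1$ and is defined by at most $m$ equations. A minimizing vertex has at most $m$ positive coordinates.

Apply this to each source and each pair $(c,h)$ in turn. Each source then has at most $m$ values, and each essential child has at most $m$ values for each $h$. Hence $y$ has at most $t=m^e$ values.

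*Step 5: returning to $Z$.* Number the values of $y$ by $\lambda(y)\in\{1,\dots,t\}$ and those of $y_{K(v)}$ by $\lambda_v(y)\in\{1,\dots,t\}$. Define

$$\phi_v(\lambda_v(y))=\zeta_v(y)\ \ \text{for }v\in B,\qquad \phi_v(\lambda(y))=d_v(\zeta(y))\ \ \text{for }v\notin B,$$

and extend these maps arbitrarily. Richness supplies $p'$ and the injections $\iota_v$.

By Lemma 1, setting $z_v=\iota_v(\lambda_v(y))$ for all $v$ gives a consistent model in which $z_B$ determines $y$. Resetting $z_v=\iota_v(\lambda(y))$ for $v\notin B$ is therefore a simplification. It has at most $m^e$ states, and its misfit under $p'$ equals the cost of the scheme. It is a solution. □

### 3.3 Forcing Randomness

We now construct the problems of part (ii). Write $[n]=\{0,\dots,n-1\}$. An essential child $c$ is of exactly one of three kinds:

- *free*, if $D(c)=\emptyset$;
- *shallow*, if $\emptyset\ne D(c)\subsetneq S$;
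- *deep*, if $D(c)$ contains a child.

For each shallow $c$, fix a source $s(c)\notin D(c)$.

**Values.** An essential child takes values $y_c\in Y_c=[n]$. The set $Y_s$ of values of a source $s$ consists of the *ordinary* values $[n]$ and the *special* values $(c,j)$ with $s(c)=s$ and $j\in[n]$. Define

$$\xi(y_S)=\begin{cases}i&\text{if }S\ne\emptyset\text{ and all sources take the ordinary value }i,\\ (c,j)&\text{if exactly one source is special, with value }(c,j),\\ *&\text{otherwise.}\end{cases}$$

A deep child $c$ is *active* at $y$ if $y_u\neq0$ for all $u\in D(c)$. Free and shallow children are always active.

**Observations.** The set $X$ consists of a *blank* $o$, a *report* $\langle a\rangle$ for each $a$ in the range of $\xi$, and a *request* $[c,j]$ for each essential child $c$ and each $j\in[n]$. Thus $|X|\le(2\kappa+1)n+2$.

**Reference law.** The sources are independent and uniform. Given $y_S$, the observation is uniform over the blank, the report $\langle\xi(y_S)\rangle$, all requests to free and deep children, and the request $[c,j]$ if $\xi(y_S)=(c,j)$. An essential child $c$ sets $y_c=j$ if it is active and $x=[c,j]$. Otherwise it draws $y_c$ uniformly.

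This law has the form (1). Let $q_0$ be its $x$-margin, which has full support. Its posterior given $y$ is proportional to $\ell(x,y)$, where

$$\ell(o,y)=1,\qquad \ell(\langle a\rangle,y)=\mathbb 1\{\xi(y_S)=a\},$$

$$\ell([c,j],y)=\begin{cases}n\,\mathbb 1\{y_c=j\}\,\mathbb 1\{\xi(y_S)=(c,j)\}&\text{if }c\text{ is shallow},\\ n\,\mathbb 1\{y_c=j\}&\text{if }c\text{ is free, or deep and active},\\ 1&\text{if }c\text{ is inactive.}\end{cases}$$

**Likelihood.** Let $Z_v=\big(\prod_{u\in K(v)}Y_u\big)\times\{1,\dots,t\}$. Call $z$ *coherent* if, for some $y\in\prod_{u\in E}Y_u$, the first component of $z_v$ equals $y_{K(v)}$ for every $v\in B$. This $y=y(z)$ is then unique.

The only feasible likelihood is $p(x\mid z)\propto\ell(x,y(z))$ at coherent states, with $p(o\mid z)=1$ at the others. The set $\mathcal P$ is $t$-rich, and Lemma 1 shows that zero misfit is feasible.

The first ingredient of the lower bound is that coherence keeps the sources apart, however the agent uses her spare labels.

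**Lemma 2 (independent sources).** *Let $\rho$ be a law on coherent states that factorizes along $G$ with $x$ deleted. Generate $\rho$ from independent finite noises $(\varepsilon_v)_{v\in L}$, each with full support. Then there are disjoint sets $I_s\subseteq A$, $s\in S$, such that $y_s$ is a function of the noises in $I_s$. Moreover, if $v\in B$ and $s\notin K(v)$, then no $w\in I_s$ satisfies $w\preceq v$.*

*Proof.* For each $v\in R(s)$, the value $y_s$ can be read from $z_v$, which depends only on the noises of nodes $w\preceq v$. Changing $\varepsilon_w$ therefore leaves $y_s$ unchanged unless $w$ lies in $I_s=\{w:R(w)\supseteq R(s)\}$.

Since $R(s)$ contains a parent of $x$, each $w\in I_s$ is an ancestor. Maximality then gives $R(w)=R(s)$, which implies both claims. □

The Appendix completes the proof. As in Example 1, every state that is used must also occur with the blank. Whatever a child does on request, it must therefore sometimes do unprompted.

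The agent could escape by arranging that a request arrives only after a few latent histories. The construction blocks this in two ways. For a deep child, no earlier node that can respond to the request knows enough to be sure that the child will be active. For a shallow child, the request is triggered by a source that the child cannot see. The observed frequency of the request can then be matched only if the child is equally ready for all values.

**Remark 1.** The zeros in the likelihood are inessential. Replace $p$ by $(1-\eta)p+\eta/|X|$. The reference model then has misfit at most $-\ln(1-\eta)$. Suppose that solutions with fewer than $(n-1)^e$ states existed along a sequence $\eta\to0$. Since $\mathcal Q$ is compact and KL is jointly lower semicontinuous, a limit point would solve the original problem with fewer than $(n-1)^e$ states. Part (ii) therefore holds for all small $\eta>0$. ■

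## 4 Inside the Markov Boundary

The collapse result of SS suggests measuring complexity by the size of $B$. Proposition 1 shows how much this size guarantees.

**Proposition 2 (largest exponent).** *Among DAGs in which the Markov boundary of $x$ has $k\ge1$ nodes, the largest exponent is $b(k)=\binom{k}{\lfloor k/2\rfloor}$. It is attained by a DAG in which $x$ has no children.*

*Proof.* Let $x$ have $j$ children. If $j=k$, then $x$ has no parents, so $e\le k\le b(k)$.

Suppose $j<k$. A child lies in the reach of a source if and only if one of its latent parents does, and these parents lie in $B$. By induction over the children, $R(s)\setminus C\subseteq R(s')$ implies $R(s)\subseteq R(s')$. The sets $R(s)\setminus C$, $s\in S$, are therefore pairwise incomparable.

Sperner's (1928) theorem says that an $r$-element set has at most $b(r)$ pairwise incomparable subsets. Hence $e\le j+b(k-j)\le b(k)$, where the last step uses $b(r+1)\ge b(r)+1$ for $r\ge1$.

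To attain the bound, give $x$ exactly $k$ mutually nonadjacent parents and no children. For each set of $\lceil k/2\rceil$ parents, add a node that points to exactly those parents. These $b(k)$ sets are the maximal reaches. □

For graphs of this kind, the upper bound $m^e$ is asymptotically exact, and the lower bound does not rely on exact optimization.

**Proposition 3 (approximate solutions).** *Suppose that $x$ has no children. For all $m\ge4$, $t\ge1$ and $\tau<\infty$, there is a problem on $G$ with $|X|=m$ and a $t$-rich set $\mathcal P$ in which zero misfit is feasible and every feasible model with misfit at most $\tau$ has at least $(m-2)^e$ states. The true distribution and the likelihood can be taken to have full support.*

*Proof.* Here $E=S$, and we may assume $S\neq\emptyset$. Put $n=m-2$. Take $Z$, coherence and $\xi$ from Section 3.3, where there are now no special values.

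Let $X=[n]\cup\{*,\dagger\}$. Let $p(\cdot\mid z)$ be the point mass at $\xi(y(z))$ for coherent $z$, and at $\dagger$ otherwise. Let $q_0$ be the law of $\xi(y)$ under independent uniform sources.

Since $q_0(\dagger)=0$, a feasible model with finite misfit uses only coherent states and has $x=\xi(y)$. The same holds for a consistent model with the same $(x,z_B)$-margin, whose latent margin factorizes along $G$ with $x$ deleted. Each $i\in[n]$ is observed with positive probability, so each source takes all $n$ values. The sources are independent by Lemma 2. Thus $z_B$ takes at least $n^e$ values.

Now mix both $p$ and $q_0$ with the uniform distribution on $X$, giving it weight $\eta>0$. Zero misfit remains feasible: keep the uniform sources and use the new likelihood as the kernel of $x$. Suppose that along a sequence $\eta\to0$ there were feasible models with misfit at most $\tau$ and fewer than $n^e$ states. As in Remark 1, a limit point would have the same properties at $\eta=0$, a contradiction. □

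**Remark 2.** Proposition 3 does not extend to all graphs. Suppose that $x$ has no parents, and take $\bar q$ as in the proof of Proposition 1(i). Generate every latent variable from its parents and an independent noise. Fix the noises at values for which $\mathbb E[-\ln p(x\mid z_B)]$ is no larger than its average, and set $z_{L\setminus B}=d(z_B)$. The state is now a function of $x$, so there are at most $|X|$ states. The misfit rises by at most the conditional entropy $\mathrm H_{\bar q}(x\mid z_B)\le\ln|X|$. ■

## 5 Scarce Labels

Our upper bound lets one variable carry the randomness of others, which requires spare labels. Removing labels can therefore increase the number of states that the agent needs. The growth rate may then fail to be a count of nodes at all.

**Example 3 (a fractional exponent).** Let $x$ point to each of $z_1,\dots,z_6$, and add the arrows

$$z_1\to z_2,\qquad z_1,z_2,z_3\to z_4,\qquad z_2,z_3,z_4\to z_5,\qquad z_1,z_3,z_4\to z_6.$$

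The essential nodes are $z_1$, $z_3$ and $z_4$, so $e=3$.

**Proposition 4.** *Every problem on this DAG with $|X|\le m$, rich or not, has a solution with at most $m^{9/2}$ states. For every $k\ge2$, there is a problem on it with $|X|=4k^2+k+1$ in which every solution has at least $(k-1)^2(k^2-1)k^5$ states.*

Without richness, the worst case for this graph is thus $\Theta(m^{9/2})$. The half arises because $z_1$ and $z_2$ share a budget of $m$ joint values, and the worst case divides it evenly between them. ▲

## 6 Literature

The closest work is SS. Their Proposition 4 treats DAG constraints but does not count states. Their Section 5 bounds the number of latent values when both constraints are posterior separable, and their Example 5 shows that a nonconvex constraint can call for more latent values than there are primitive distributions. In that setting the number still need not exceed $|X|$, by the Carathéodory argument familiar from persuasion and rational inattention (Kamenica and Gentzkow, 2011; Caplin and Dean, 2013). Proposition 1 shows that, with rich labels, a linear bound extends to a DAG exactly when $e\le1$.

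Information theory has similar linear bounds for a single auxiliary variable. Benger, Asoodeh and Chen (2023) show that the bound $|X|+1$ for the information bottleneck is tight. Rosset, Gisin and Wolfe (2018) bound the alphabets of several independent hidden sources by applying Carathéodory's theorem to one source at a time, and Step 4 of our upper bound follows that idea. Their bounds depend on the alphabets of the variables that the sources feed. Here those variables are latent, and their alphabets can be arbitrarily large.

Several other ingredients are borrowed. Making hidden variables exogenous and merging those with nested sets of children, as in Steps 1 and 2, follows Evans (2016). Case (b) of Step 3 is an arc reversal (Shachter, 1986). The idea behind Lemma 2, that a value on which several parties must agree comes from a source they all share, is used in the study of network correlations by Fritz (2012) and Renou and Beigi (2022). The entropy count in Proposition 4 is of the kind that gives fractional exponents for database joins (Atserias, Grohe and Marx, 2013).

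What we add is the classification of the children of $x$, whose randomization affects fit through the posteriors, and a construction showing that, for every DAG, no further reduction can lower the exponent.

## 7 Discussion

A causal constraint can make most latent variables deterministic while making the model large. For a fixed graph and rich labels, the worst-case number of states is of order $|X|^e$, and $e$ can be exponential in the size of the Markov boundary. Any stronger guarantee must use more about the generative models than an unconstrained margin and a supply of labels.

Three questions remain open. When there are essential children, our bounds differ asymptotically by a factor of $(2\kappa+1)^e$, and we have not determined the leading constant. For such graphs, we also do not know how fast the number of states falls as the agent accepts a small loss of fit. Finally, we have no general formula when labels are scarce. Example 3 shows that such a formula must allow fractional values.

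## A Proofs

### Proof of Proposition 1(ii)

We first record two facts about an essential child $c$.

**(F1)** *If $c$ is free, then no ancestor $u$ satisfies $u\prec c$.* Otherwise $c\in R(u)\subseteq R(s)$ for some source $s$, and so $s\in D(c)$.

**(F2)** *If a child $w$ satisfies $w\prec c$, then $K(w)\subsetneq D(c)$ and $c$ is deep.* Indeed, $K(w)\subseteq D(c)$. Either $K(w)=K(u)$ for an essential child $u\preceq w$, or $K(w)=S\ne\emptyset$. Since $c$ is essential, the inclusion is strict. In both cases $D(c)$ contains a child.

Consider the problem of Section 3.3. Every solution has zero misfit. Since $p(x\mid z)$ depends only on $z_B$, a consistent model with the same $(x,z_B)$-margin has zero misfit too. It suffices to count the values of $z_B$ under such a model $q$. Let $\pi_v$ denote its kernels and $\Omega$ the support of $q(z)$.

*Step 1: the blank observation.* The quantity $p(o\mid z)-\sum_a p(\langle a\rangle\mid z)$ equals zero at coherent states and one at the others. Its mean under $q$ is $q_0(o)-\sum_aq_0(\langle a\rangle)=0$. All states in $\Omega$ are therefore coherent, and

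$$q(o,z)>0,\qquad q(x,z)=q(o,z)\,\ell(x,y(z))\qquad\text{for }z\in\Omega.\tag{2}$$

Let $\rho(z)$ be the product of the latent kernels $\pi_v$, with $x=o$ inserted in those of the children. This law factorizes along $G$ with $x$ deleted, and it agrees with $q$ on $z_A$.

Whenever $q(z_A)>0$, we have $q(o,z)=q(o\mid z_A)\rho(z)$, and $q(o\mid z_A)>0$ by (2). Hence the support of $\rho$ is exactly $\Omega$, and Lemma 2 applies. Summing (2) over the non-ancestors gives

$$q(x\mid z_A)=q(o\mid z_A)\;\mathbb E_\rho[\ell(x,y)\mid z_A].\tag{3}$$

Every source takes every ordinary value $i$, because $q_0(\langle i\rangle)>0$. Call a state *ordinary* if all its sources are ordinary.

*Step 2: requests to shallow children.* Let $c$ be shallow, and let $h$ be the restriction of $z$ to $\{w\in A:w\prec c\}$. We claim that

$$q(x=[c,j],\,h)>0\quad\text{for all }j\text{ and all }h\text{ arising from an ordinary }z\in\Omega.\tag{4}$$

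Under $\rho$, the value $z_c$ is generated from $h$ and the noises of non-ancestors. Thus $\rho(y_c=j\mid z_A)=r_j(h)$ for some functions $r_j$ with $\sum_jr_j(h)=1$.

Let $O$ be the event that all sources other than $s(c)$ are ordinary. The event $\{\xi=(c,j)\}$ is the intersection of $O$ with $\{y_{s(c)}=(c,j)\}$. It has positive probability, because its report does. By Lemma 2, $y_{s(c)}$ is independent of the pair $(h,\mathbb 1_O)$. The law of $h$ given $\xi=(c,j)$ is therefore its law given $O$, which we denote by $\nu$. In particular, it does not depend on $j$.

Let $T=2+n\kappa'$, where $\kappa'$ counts the free and deep children. For each such child, the values of $\ell$ at its $n$ requests sum to $n$. On the event $\{\xi=(c,j)\}$, which is determined by $z_A$, equation (3) therefore gives

$$q(\langle c,j\rangle\mid z_A)=\frac1{T+nr_j(h)},\qquad q([c,j]\mid z_A)=\frac{nr_j(h)}{T+nr_j(h)}.$$

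Both probabilities vanish off this event. It follows that

$$q\big(\xi=(c,j)\big)=T\,q_0(\langle c,j\rangle)+q_0([c,j]).$$

The reference law has $q_0(\langle c,j\rangle)=q_0([c,j])$. Hence

$$\mathbb E_\nu\frac1{T+nr_j(h)}=\frac{q_0(\langle c,j\rangle)}{q(\xi=(c,j))}=\frac1{T+1}\quad\text{for every }j.$$

On the other hand, strict convexity gives

$$\frac1n\sum_j\frac1{T+nr_j(h)}\ge\frac1{T+1}\quad\text{for every }h,$$

with equality only if all $r_j(h)=1/n$. So $r_j(h)=1/n$ throughout the support of $\nu$. This support contains every $h$ that arises from an ordinary state, which proves (4).

*Step 3: every active child can take every value.* We prove the following claim by induction over the essential children, in topological order.

> If $z\in\Omega$ is ordinary, $c$ is active at $y(z)$, and $j\in[n]$, then the kernel of $c$ under $\rho$, evaluated at the parent values in $z$, gives positive probability to a label with $y_c=j$.

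Put $x=[c,j]$ and $J=\{w:w\prec c\}$. The main task is to show that

$$q(x,z_J)=q(x,z_{J\cap A})\prod_{w\in J\setminus A}\pi_w(z_w\mid\text{parents of }w)\tag{5}$$

is positive. The kernels of non-children do not involve $x$, so they are positive at $z$ because $z\in\Omega$.

If $c$ is free or shallow, then $J$ contains no child, by (F2). For a free child, the first factor equals $q_0(x)>0$, by (F1). For a shallow child, it is positive by (4).

Suppose that $c$ is deep. For each $u\in D(c)$ we construct a state $z^u\in\Omega$ with $y_u=0$.

- If $u$ is a source, take noises that generate $z$, and change those in $I_u$ so that $y_u=0$.
- If $u$ is a child, then it is active at $y(z)$, because $D(u)\subseteq D(c)$. Keep $z$ at every node $v$ with $u\not\preceq v$. By the induction hypothesis, we can choose at $u$ a label with $y_u=0$ that has positive probability under its $\rho$-kernel. Complete the state in topological order with any labels of positive probability.

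The child $c$ is inactive at $y(z^u)$, so (2) gives $q(x,z^u)>0$.

Some $u\in D(c)$ is a child. For this $u$, the state $z^u$ agrees with $z$ on $A$, so the first factor in (5) is positive.

Next, let $w\in J$ be a child. By (F2), there is some $u\in D(c)\setminus K(w)$. The state $z^u$ agrees with $z$ at every node $v\preceq w$. This holds by construction if $u$ is a child, and by Lemma 2 if $u$ is a source. Since $q(x,z^u)>0$, the factor of $w$ in (5) is positive.

In all cases, then, $q(x,z')>0$ for some $z'$ that agrees with $z$ on $J$. The latent parents of $c$ lie in $J\cap B$ and determine $y_{D(c)}$, so $c$ is active at $y(z')$. Since $\ell(x,y(z'))>0$, we have $y_c(z')=j$. Finally, $z'\in\Omega$ implies $\rho(z')>0$. This proves the claim.

*Step 4: counting.* Fix any $\bar y\in\{1,\dots,n-1\}^E$. By Lemma 2 and Step 1, the noises of the ancestors can be chosen so that $y_S=\bar y_S$.

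Assign the remaining nodes in topological order, always choosing labels with positive probability under the kernels of $\rho$. Each partial assignment extends to an ordinary state in $\Omega$. When an essential child $c$ is reached, it is active, because all earlier essential values are nonzero. Step 3 therefore lets us choose $y_c=\bar y_c$.

Thus every $\bar y$ occurs. Since $y$ is a function of $z_B$, the variable $z_B$ takes at least $(n-1)^e$ values. □

### Proof of Proposition 4

Here $B=L$, so $\mathcal Q$ is the set of consistent models.

*Upper bound.* Take a solution $q$ with the fewest states. Attach a weight $w\ge0$ to each of $N$ disjoint sets of states of positive probability, and give any remaining states weight one. Suppose that $wq$ is feasible whenever $w$ satisfies a system of $r$ linear equations that is satisfied by $w\equiv1$.

We claim that $N\le r$. Otherwise the solution set of the system contains a line through $w\equiv1$. The misfit is linear along this line and is minimized at an interior point of its feasible part, so it is constant there. Moving until a weight reaches zero gives a solution with fewer states, a contradiction.

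We apply this observation in three ways.

1. Weights $w(z_1,z_2)$ with $\mathbb E_q[w\mid x]=1$ preserve feasibility. So $(z_1,z_2)$ takes at most $m$ values. The same holds for $z_3$.

2. Fix a value $h$ of $(z_2,z_3,z_4)$. Weights $w(z_5)$, applied only at $h$ and satisfying $\mathbb E_q[w\mid x,h]=1$, preserve feasibility. So $z_5$ takes at most $m$ values given its latent parents. The same holds for $z_6$.

3. Weights $w(z_2,z_3,z_4,z_5)$ with $\mathbb E_q[w\mid x,z_1,z_2,z_3]=1$ preserve feasibility. To see this, put $g(x,z_2,z_3,z_4)=\sum_{z_5}w\pi_5$ and replace the kernels $\pi_4,\pi_5$ by $g\pi_4$ and $w\pi_5/g$. Kernels at parent values of probability zero are chosen arbitrarily. By item 1, there are at most $m^3$ equations. So $(z_2,z_3,z_4,z_5)$ takes at most $m^3$ values. The same holds for $(z_1,z_3,z_4,z_6)$.

Let $z$ be uniform on the support of $q(z)$, and let $\mathrm H$ denote entropy. Then

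$$\mathrm H(z)\le \mathrm H(z_2,z_3,z_4,z_5)+\mathrm H(z_1\mid z_2)+\mathrm H(z_6\mid z_1,z_3,z_4)\le4\ln m+\mathrm H(z_1\mid z_2).$$

Likewise, $\mathrm H(z)\le4\ln m+\mathrm H(z_2\mid z_1)$. Moreover,

$$\mathrm H(z_1\mid z_2)+\mathrm H(z_2\mid z_1)\le \mathrm H(z_1,z_2)\le\ln m.$$

Adding the two bounds gives $2\mathrm H(z)\le9\ln m$.

*Lower bound.* Let $z_1,z_2,z_4\in[k]$ and $z_3,z_5,z_6\in[k^2]$. The observations are a blank and the following instructions, with $i$ and $j$ ranging over the relevant alphabets:

1. set $(z_1,z_2)=(i,j)$;
2. set $z_3=j$;
3. if $z_2,z_3\ne0$, set $z_4=j$;
4. if $z_2,z_3\neq0$, set $z_4=z_1$ and $z_5=j$;
5. if $z_1,z_3\ne0$, set $z_4=z_2$ and $z_6=j$.

There are $4k^2+k+1$ observations. Let $q_0$ be uniform. In the reference model, the instruction is obeyed and all variables that it does not set are drawn independently and uniformly. This model is consistent with the DAG. Let its posteriors be the only feasible likelihood.

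Let $q$ be a solution, with latent support $\Omega$. Its misfit is zero, so $q(x,z)>0$ if and only if $z\in\Omega$ and $z$ obeys $x$. In particular, $\Omega$ is the support of $z$ given the blank.

By instructions 1 and 2, every pair $(z_1,z_2)$ and every value of $z_3$ occurs in $\Omega$. These are independent given the blank, so every triple $(z_1,z_2,z_3)$ occurs.

Now fix an instruction $x$ of kind 3, 4 or 5. It is obeyed by all states with $z_3=0$ and by all states with $z_1=z_2=0$. Given $x$, every pair $(z_1,z_2)$ and every value of $z_3$ therefore has positive probability. By conditional independence, so does every triple.

Consequently, $\Omega$ contains:

- all values of $(z_1,z_2,z_3,z_4)$ with $z_2,z_3\ne0$, by the instructions of kind 3;
- all values of $(z_2,z_3,z_4,z_5)$ with $z_2,z_3\neq0$, by those of kind 4;
- all values of $(z_1,z_3,z_4,z_6)$ with $z_1,z_3\ne0$, by those of kind 5.

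Given the blank, every kernel of $q$ is thus positive at every state with $z_1,z_2,z_3\neq0$. All $(k-1)^2(k^2-1)k^5$ such states lie in $\Omega$. □

## References

Atserias, A., M. Grohe, and D. Marx (2013). Size bounds and query plans for relational joins. *SIAM Journal on Computing 42*(4), 1737–1767.

Benger, E., S. Asoodeh, and J. Chen (2023). The cardinality bound on the information bottleneck representations is tight. arXiv:2305.07000.

Caplin, A. and M. Dean (2013). Behavioral implications of rational inattention with Shannon entropy. Working paper, NBER.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics 43*(3), 625–648.

Fritz, T. (2012). Beyond Bell's theorem: Correlation scenarios. *New Journal of Physics 14*, 103001.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review 101*(6), 2590–2615.

Renou, M.-O. and S. Beigi (2022). Nonlocality for generic networks. *Physical Review Letters 128*, 060401.

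Rosset, D., N. Gisin, and E. Wolfe (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation 18*(11–12), 910–926.

Samuelson, L. and J. Steiner (2024). Constrained data-fitters. Working paper, version of June 21, 2024.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research 34*(6), 871–882.

Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift 27*, 544–548.
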